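# Fair Clustering Under a Bounded Cost with Fixed Cluster Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair clustering under a bounded cost asks for the fairest clustering whose cost is at most $U$. Esmaeili, Brubach, Srinivasan, and Dickerson showed that its utilitarian and egalitarian objectives can be approximated additively at cost $(2+\alpha)U$, given an $\alpha$-approximation for color-blind clustering. Their relaxation is non-convex because the cluster sizes are unknown, so they search a grid of linear programs. We give a simpler proof, based on the observation that the sizes can be fixed to those of the color-blind clustering. This follows by randomly permuting the points inside each optimal cluster. The relaxation becomes a single linear program, and the search disappears. The proof also gives a smaller additive error and a running time polynomial in the number of colors.

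## 1 Introduction

When data points represent people, one may want every cluster to contain each demographic group, or *color*, in prescribed proportions [5]. Insisting on this can make the clustering arbitrarily expensive. Esmaeili et al. [7] therefore bound the cost by $U$ and minimize the violation of the proportions.

Their main result [7, Theorem 6.1] gives a clustering of cost at most $U'=(2+\alpha)U$ with additive error

$$|\mathcal H|\Big(\epsilon+\frac{2}{L(U')}\Big)\ \text{ (utilitarian)},\qquad \epsilon+\frac{2}{L(U')}\ \text{ (egalitarian)}. \tag{1}$$

Here $\mathcal H$ is the set of colors, $\epsilon$ is a grid width, and $L(U')$ is the smallest possible size of a non-empty cluster at cost at most $U'$.

Most of their proof deals with unknown cluster sizes. The fairness constraints multiply an unknown violation by an unknown size, so the relaxation is non-convex [7, Theorem 6.3]. This leads to a discretization and three search procedures [7, Theorems 6.4–6.6]. The sizes found are fractional, so the rounding must then control both the numerator and the denominator of each proportion [7, Theorem 6.7].

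**Our Contributions.** We show that the budget $(2+\alpha)U$, which earlier proofs use to adopt the color-blind *centers*, also suffices to adopt the color-blind *cluster sizes*. The argument is one triangle inequality and one average. It replaces the earlier reduction to fixed centers, and it makes the discretization, the searches, and the rounding of sizes unnecessary.

| | Proof in [7] | This proof |
|---|---|---|
| Relaxation | non-convex | linear |
| LPs solved, utilitarian | $O((1/\epsilon)^{\lvert\mathcal H\rvert-1})$ | 1 |
| LPs solved, egalitarian | $O(\log(1/\epsilon))$ | 1 |
| Quantities rounded | color counts and sizes | color counts |
| Error per color | $\epsilon+2/L(U')$ | at most $1/L(U')$ |

The only outside tools are linear programming and the integrality of network flows, both of which [7] also uses. The proofs are in Appendix A. Appendix B shows that the same argument also gives (1) for the original grid-search algorithm.

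## 2 Related Work

Fair clustering originates with Chierichetti et al. [5]. For general proportion bounds, Bera et al. [2] and Bercea et al. [3] reduce to fixed centers by moving each optimal cluster, whole, to the nearest color-blind center. This step is reused in [7], by Hakim et al. [9], who remove the additive error at the price of exponential time, and by Vakilian [10] for pairwise fairness. It preserves fairness but gives no control over cluster sizes.

Two earlier arguments are close to ours. For exactly balanced colors, Böhm et al. [4] send a point to the center of its partner in a matching, and bound the cost by matching points within optimal clusters. Our three-term triangle inequality is the same as theirs. Funk et al. [8] split a fractional fair cluster proportionally among several centers so that no center is left empty. Our average is also a proportional split. Separately, Davidson and Ravi [6] make an existing clustering fairer through a totally unimodular program.

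The step we have not found in earlier work is that all cluster sizes can be prescribed, for arbitrary proportion bounds, at the same factor $2+\alpha$. Our rounding is not new. It is the special case of the flow rounding of [3] in which the sizes are already integers, and we prove it in full.

## 3 Preliminaries

Let $\mathcal C$ be a finite set of points in a metric space with distance $d$, partitioned into color classes $\mathcal C^h$ for $h\in\mathcal H$. A *clustering* $(S,\phi)$ consists of a set $S$ of at most $k$ candidate centers and an arbitrary map $\phi:\mathcal C\to S$. For a fixed $p\in[1,\infty]$, its cost is

$$\operatorname{cost}(\phi)=\big\|\big(d(j,\phi(j))\big)_{j\in\mathcal C}\big\|_p .$$

The cases $p=1,2,\infty$ are $k$-median, $k$-means, and $k$-center. We write $\mathcal C_i=\phi^{-1}(i)$ and $\mathcal C_i^h=\mathcal C_i\cap\mathcal C^h$.

We use the following textbook fact [1].

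**Fact 3.1.** *Suppose a network has integer supplies and demands, and integer lower and upper bounds on its arcs. If it has a feasible flow, then some minimum-cost flow is integral, and one can be found in polynomial time.*

## 4 Fair Clustering Under a Bounded Cost (FCBC)

Each color $h$ has proportion bounds $0\le\beta_h\le\alpha_h\le1$. Its *violation* $\Delta_h(\phi)\in[0,1]$ is the least $\Delta_h\ge0$ such that

$$(\beta_h-\Delta_h)|\mathcal C_i|\le|\mathcal C_i^h|\le(\alpha_h+\Delta_h)|\mathcal C_i|\qquad\forall i\in S .$$

FCBC minimizes $F(\Delta(\phi))$ over clusterings of cost at most $U$. The Group-Utilitarian objective is $F(\Delta)=\sum_h\Delta_h$, and the Group-Egalitarian objective is $F(\Delta)=\max_h\Delta_h$. As in [7], we assume that some clustering has cost at most $U$.

We write $\mathrm{OPT}$ for the optimal value. A solution has *additive approximation* $\mu$ if its value is at most $\mathrm{OPT}+\mu$. Finally, $L(V)$ is the least size of a non-empty cluster in any clustering of cost at most $V$.

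## 5 An Algorithm for FCBC

Let $(S,\phi_0)$ be an $\alpha$-approximate color-blind clustering, so that $\operatorname{cost}(\phi_0)\le\alpha U$. Put $n_i=|\phi_0^{-1}(i)|$, and let $m$ be the smallest non-zero $n_i$. The main result follows directly from Theorems 5.2 and 5.3 below.

**Theorem 5.1.** *For any clustering objective, Algorithm 1 returns a clustering of cost at most $U'=(2+\alpha)U$. Its additive approximation is $|\mathcal H|/m$ for the Group-Utilitarian objective and $1/m$ for the Group-Egalitarian objective.*

Since $\phi_0$ itself costs at most $U'$, we have $m\ge L(U')$. Theorem 5.1 therefore gives the bounds (1) for every $\epsilon\ge0$.

> **Algorithm 1**
> 1. Compute the color-blind clustering $(S,\phi_0)$ and its cluster sizes $n_i$.
> 2. Find an optimal solution $(x,\Delta)$ of LP (2).
> 3. Round $x$ by one minimum-cost flow (Theorem 5.3) and return the result.

### 5.1 Fair Assignment with Fixed Cluster Sizes

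Let $x_{ij}$ be the fraction of point $j$ assigned to center $i\in S$. We minimize $F(\Delta)$ over $x\ge0$ and $\Delta\ge0$ subject to

$$\sum_{i,j}d^p(i,j)\,x_{ij}\le (U')^p, \tag{2a}$$

$$\sum_{i\in S}x_{ij}=1\quad\forall j,\qquad\qquad\sum_{j\in\mathcal C}x_{ij}=n_i\quad\forall i, \tag{2b}$$

$$(\beta_h-\Delta_h)\,n_i\le\sum_{j\in\mathcal C^h}x_{ij}\le(\alpha_h+\Delta_h)\,n_i\qquad\forall i,h. \tag{2c}$$

For $p=\infty$, constraint (2a) instead requires $x_{ij}=0$ whenever $d(i,j)>U'$. For the egalitarian objective, we minimize an extra variable $t$ subject to $t\ge\Delta_h$ for all $h$. The $n_i$ are constants, so this is a linear program of polynomial size.

The next theorem shows that fixing the sizes loses no fairness.

**Theorem 5.2.** *For every clustering $(S^*,\phi^*)$ of cost at most $U$, LP (2) has a feasible solution with $\Delta=\Delta(\phi^*)$.*

### 5.2 The Rounding Scheme

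The cluster sizes are already integers, so rounding can keep them unchanged.

**Theorem 5.3.** *Given a feasible solution $(x,\Delta)$ of LP (2), one minimum-cost flow computation gives $\phi:\mathcal C\to S$ with $\operatorname{cost}(\phi)\le U'$ and $\Delta_h(\phi)\le\Delta_h+1/m$ for every color $h$.*

## A Omitted Proofs

We first show that the violations of any clustering $\phi^*$ of cost at most $U$ are feasible for the LP.

**Proof of Theorem 5.2.** Let $\pi$ permute the points of each cluster of $\phi^*$ uniformly at random. Send $j$ to the color-blind center of $\pi(j)$, and average:

$$\psi=\phi_0\circ\pi,\qquad x_{ij}=\Pr[\psi(j)=i].$$

*Sizes and cost.* Fix an outcome of $\pi$. As $\pi$ is a bijection, $\psi$ sends exactly $n_i$ points to center $i$. The points $j$ and $\pi(j)$ have the same center under $\phi^*$, so

$$d(j,\psi(j))\le d\big(j,\phi^*(j)\big)+d\big(\pi(j),\phi^*(\pi(j))\big)+d\big(\pi(j),\phi_0(\pi(j))\big).$$

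Take $\ell_p$ norms over $j$. Permuting coordinates does not change the norm, so

$$\operatorname{cost}(\psi)\le2\operatorname{cost}(\phi^*)+\operatorname{cost}(\phi_0)\le U'.$$

Thus the 0/1 assignment matrix of every outcome satisfies the linear constraints (2a) and (2b), and so does the average $x$.

*Colors.* Center $i$ receives the points $\pi^{-1}(j')$, where $j'$ ranges over the $n_i$ points of $\phi_0^{-1}(i)$. Each $\pi^{-1}(j')$ is uniform in the $\phi^*$-cluster of $j'$. It therefore has color $h$ with probability between $\beta_h-\Delta_h(\phi^*)$ and $\alpha_h+\Delta_h(\phi^*)$. These $n_i$ probabilities sum to the expected number of points of color $h$ at center $i$, which is $\sum_{j\in\mathcal C^h}x_{ij}$. This gives (2c). ∎

Next we round a feasible solution, raising each violation by at most $1/m$.

**Proof of Theorem 5.3.** Put $y_{ih}=\sum_{j\in\mathcal C^h}x_{ij}$. Build a network with a node of supply $1$ for each point $j$, a node of demand $n_i$ for each center $i$, and an intermediate node for each pair $(i,h)$. It has two kinds of arcs:

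- For $j\in\mathcal C^h$ with $x_{ij}>0$, an arc $j\to(i,h)$ with bounds $[0,1]$ and cost $d^p(i,j)$, or cost $0$ if $p=\infty$.
- For each $i$ and $h$, an arc $(i,h)\to i$ with bounds $[\lfloor y_{ih}\rfloor,\lceil y_{ih}\rceil]$ and cost $0$.

By (2b), the values $x_{ij}$ and $y_{ih}$ form a feasible flow. Fact 3.1 gives an integral flow of no greater cost, which sends each point $j$ to a single center $\phi(j)$. For finite $p$, (2a) then gives $\operatorname{cost}(\phi)\le U'$. For $p=\infty$ the same bound holds because $\phi$ uses only pairs with $x_{ij}>0$.

Under $\phi$ we have $|\mathcal C_i|=n_i$, and $|\mathcal C_i^h|$ is within $1$ of $y_{ih}$. For a non-empty cluster, dividing (2c) by $n_i\ge m$ gives

$$\beta_h-\Delta_h-\frac1m\le\frac{|\mathcal C_i^h|}{|\mathcal C_i|}\le\alpha_h+\Delta_h+\frac1m .$$

Empty clusters have no violation. ∎

**Proof of Theorem 5.1.** Theorem 5.2, applied to an optimal clustering, shows that LP (2) is feasible with value at most $\mathrm{OPT}$. By Theorem 5.3, rounding keeps the cost at most $U'$ and adds at most $1/m$ to each violation. Their sum grows by at most $|\mathcal H|/m$, and their maximum by at most $1/m$. ∎

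## B The Guarantee for the Original Algorithm

Theorem 5.1 does not depend on this section. We include it because [7] states (1) for a particular algorithm.

That algorithm uses the same centers $S$ and the constraints (2), except that the $n_i$ are variables. With $1/\epsilon$ an integer, it selects a feasible $\Delta\in\{\epsilon,2\epsilon,\dots,1\}^{\mathcal H}$ minimizing $F$. Enumerating the grid does this. The faster searches in [7] serve to reduce the number of LPs, and we do not reanalyze them. The algorithm then rounds every $y_{ih}$ and $n_i$ to its floor or ceiling, $\bar y_{ih}$ and $\bar n_i$, keeping the cost at most $U'$. Such a rounding comes from Fact 3.1 and the network above, with the demand at each center $i$ replaced by an arc with bounds $[\lfloor n_i\rfloor,\lceil n_i\rceil]$ to a common sink of demand $|\mathcal C|$.

By Theorem 5.2, the optimal violations are feasible for this larger program. Raising each to the grid preserves feasibility and adds at most $\epsilon$. The selected $\Delta$ therefore has value at most $\mathrm{OPT}+|\mathcal H|\epsilon$ for the utilitarian objective, or $\mathrm{OPT}+\epsilon$ for the egalitarian one.

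If a rounded cluster $i$ is non-empty, then $n_i>0$. Its fractional proportion $q=y_{ih}/n_i\in[0,1]$ satisfies

$$|\bar y_{ih}-q\,\bar n_i|\le|\bar y_{ih}-y_{ih}|+q\,|n_i-\bar n_i|<2 .$$

Dividing by $\bar n_i\ge L(U')$ shows that rounding moves each proportion by less than $2/L(U')$. This gives (1). ∎
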